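# Computing connected components of invariant real algebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K$ be a subfield of $\mathbb R$ and $G$ a group of permutations of $n$ variables. Let $f_1,\dots,f_s\in\mathbf K[x_1,\dots,x_n]$ be polynomials of degree at most $d$ whose sum of squares is $G$-invariant, and let $V$ be their real zero set. We give a deterministic algorithm that returns exactly one point for each connected component of $V/G$, with no smoothness, boundedness or finiteness assumption. Its number of operations in $\mathbf K$ is polynomial in the cost of evaluating the input and in the number of $G$-orbits of colorings of the variables with $O(d)$ colors. For the symmetric group, emptiness, the number of components of $V$ and connectivity queries all take time polynomial in the evaluation cost and in $\binom{n+d}{d}$. The algorithm builds no roadmap. It encodes each component as a sum of vanishing cycles and tracks this sum in the invariant part of the homology of a complex hypersurface.

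## 1 Introduction

We study three questions about the real zero set $V\subset\mathbb R^n$ of polynomials $\mathbf f=(f_1,\dots,f_s)$ of degree at most $d$. Is $V$ empty? How many connected components does it have? Do two given points lie in the same one? Our aim is to find how much of the cost of these questions is removed by symmetry.

For symmetric polynomials of fixed degree, much is known. The degree principle [17, 11] decides emptiness in time polynomial in $n$, and it extends to equivariant families [12]. The Betti numbers of $V/\mathcal S_n$ can also be computed in polynomial time [3]. For $d<n$, Riener, Schabert and Vu [13] answer connectivity queries in symmetric semi-algebraic sets with $s^dn^{d^2}d^{O(d^2)}$ operations. When $d$ is comparable to $n$, these bounds gain nothing over general methods.

Faugère, Labahn, Safey El Din, Schost and Vu [6] showed that symmetry still helps when the degree grows. They compute the critical points of a symmetric function on a symmetric variety, if there are finitely many, in time polynomial in
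$$d^s,\qquad \binom{n+d}{d},\qquad \binom{n}{s+1}.\tag{1}$$
They name real root finding and connectivity among the problems this should lead to, and ask whether emptiness can be decided within (1) without the finiteness assumption. Labahn, Riener, Safey El Din, Schost and Vu [9] did so, by a Monte Carlo algorithm, when the Jacobian matrix of $\mathbf f$ has rank $s$ at every complex solution.

For $d=n$, this leaves a cost of $2^{O(n\log n)}$ for emptiness if the variety is singular or if $s$ is proportional to $n$. For connectivity one has to use general roadmap algorithms. These cost $(nd)^{O(n\log n)}$ in the smooth bounded case, with randomization [14], and have further logarithmic factors in the exponent in general [4].

We show that one combinatorial quantity controls emptiness and components, for every permutation group. For $G\le\mathcal S_n$, write $[q]=\{1,\dots,q\}$ and let
$$P_G(q)=\#\big([q]^n/G\big)=\frac1{|G|}\sum_{\sigma\in G}q^{\,\#\text{cycles of }\sigma}$$
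be Pólya's count of colorings. For example, $P_{\mathcal S_n}(q)=\binom{n+q-1}{n}$. This quantity cannot be avoided: the equations $\prod_{j=1}^d(x_i-j)=0$, for $1\le i\le n$, define a set with exactly $P_G(d)$ components up to symmetry.

Throughout, $n\ge2$, $d\ge1$, and $\mathbf K$ is a subfield of $\mathbb R$. We count arithmetic operations and comparisons in $\mathbf K$ at unit cost. The group $G$ is given by generators, and $\mathbf f$ by a division-free straight-line program of length $L\ge s$. We call $\mathbf f$ a *$G$-system* if
$$f_0=f_1^2+\dots+f_s^2$$
is $G$-invariant. This holds if each $f_i$ is invariant, and more generally if $G$ permutes the $f_i$ up to sign. A point is output coordinate by coordinate, each one as a root of a univariate polynomial with its Thom encoding.

**Theorem 1.1.** *There are deterministic algorithms which, given $G\le \mathcal S_n$ and a $G$-system of degree at most $d$ with real zero set $V$, do the following.*

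1. *Decide whether $V$ is empty, and return at most $P_G(2d+1)$ points of $V$ meeting every connected component of $V/G$, using $(L\,P_G(2d+1))^{O(1)}$ operations.*
2. *Return exactly one point of $V$ for each connected component of $V/G$, using $(L\,P_G(12d+17))^{O(1)}$ operations.*

*The exponents are absolute constants.*

For the symmetric group, we can also pass from the quotient back to $V$.

**Theorem 1.2.** *For an $\mathcal S_n$-system of degree at most $d$, each of the following takes $\big(L\binom{n+d}{d}\big)^{O(1)}$ operations, deterministically:*

- *deciding whether $V$ is empty;*
- *counting the connected components of $V/\mathcal S_n$ and of $V$;*
- *deciding whether two points of $V\cap\mathbf K^n$ lie in the same component of $V$.*

The first and last quantities in (1) thus disappear, along with randomization and the geometric assumptions, and the bound now covers connectivity. Since one may take $L=O\big(s\binom{n+d}{d}\big)$, all three problems are polynomial in the dense size of the input, for all $n$, $d$ and $s$. For $d=O(n)$ the cost is $L^{O(1)}2^{O(n)}$, although $V$ may have $n^n$ components. For the trivial group, Theorem 1.1 gives $L^{O(1)}(d+1)^{O(n)}$. Unlike roadmap algorithms, ours return no connecting paths.

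The proof has two parts. First, we deform $f_0$ to a sum of univariate polynomials whose critical points are the colorings, and we follow one critical point per orbit. Deformations of this kind are standard in the critical point method [2], and following one path per orbit is known in numerical continuation [19].

Second, we must decide which critical points lie in the same component. Modulo 2, the boundary of a component of $\{\Phi\le0\}$ is the sum of the vanishing cycles of the critical points inside it. This class persists when $\Phi$ is deformed with its real zero set kept smooth, even if real critical points appear or disappear. We use such deformations to create critical points beside each saddle, and we read off the components that contain them. The whole computation takes place in the invariant homology, whose dimension is a Pólya number.

Expansions of real cycles in vanishing cycles are classical in the theory of Petrovsky classes [18], and Picard–Lefschetz theory has been used algorithmically for complex hypersurfaces [10]. Hong et al. [7] also group critical points into components, but they do so by following gradient flows.

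Section 2 describes the deformation, and Section 3 the transport of components. Section 4 gives the main algorithm and proves it correct. Section 5 bounds its cost and finishes the proofs of both theorems. Two lemmas are proved in the appendices.

## 2 Colorings and critical points of $G$-invariants

In this section and the next, $q\ge3$ is odd and $P=P_G(q)$. Note that $P\ge\binom{n+q-1}{n}\ge\max(n,q)$. *Polynomial* means polynomial in $P$ and in the lengths of the input programs.

We use the following standard fact [2, Chapters 10–16]. In a *fixed* number of variables, quantifier elimination and the description of the connected components of a semi-algebraic set take time polynomial in the number and degrees of the polynomials. We call such computations *elementary*. They include comparing algebraic numbers and taking limits of semi-algebraic functions of one variable. They also include bounding a positive algebraic number above and below by positive elements of $\mathbf K$. A complex variable counts as two real ones.

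### 2.1 Colorings: the $\mathsf{Representatives}$ algorithm

**Lemma 2.1.** *In polynomial time, one can compute a set $\mathcal Y$ of representatives of $[q]^n/G$. Afterwards, given $y\in[q]^n$, one can find $\sigma\in G$ with $\sigma y\in\mathcal Y$ in polynomial time.*

This is a version of Schmalz's ladder method [15]. The proof is in Appendix A.

### 2.2 Deformations: the $\mathsf{Follow}$ and $\mathsf{Identify}$ algorithms

Choose $\psi\in\mathbb Q[T]$, positive on $\mathbb R$, with $\psi'=\prod_{j=1}^q(T-j)$. Put $\Psi=\sum_i\psi(x_i)$. A *family of order $q$* is
$$\Phi_t=\Psi+t_1A_1+t_2A_2,\qquad t=(t_1,t_2)\in\mathbb C^2,$$
where $A_1,A_2\in\mathbf K[x]$ are $G$-invariant of degree at most $q$. For real $t$, the function $\Phi_t$ tends to $+\infty$ at infinity in $\mathbb R^n$.

The critical points of $\Psi$ are the colorings $y\in[q]^n$, and they are nondegenerate. Each extends to a vector of power series $x_y(t)$, with coefficients in $\mathbf K$, that is critical for $\Phi_t$. By uniqueness, $x_{\sigma y}=\sigma x_y$ for $\sigma\in G$.

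**Lemma 2.2.** *Let $h\in\mathbf K[t,T,x]$ be $G$-invariant, of polynomial degree and program length. Then*
$$N_h(t,T)=\prod_{y\in\mathcal Y}h(t,T,x_y(t))$$
*is a polynomial of degree at most $P\deg h$, computable in polynomial time.*

*Proof.* The critical equations are $\psi'(x_i)=-t_1\partial_iA_1-t_2\partial_iA_2$, and their right sides have degree less than $q$ in $x$. Taking a coordinate of largest modulus shows that every complex critical point satisfies $|x|=O(1+|t|)$. Hence the critical locus is finite over $\mathbb C^2$. It is an unramified covering outside an algebraic set that does not contain $0$, and its quotient by $G$ is a covering with $P$ sheets.

The product of $h$ over these $P$ sheets is single valued, holomorphic and $O\big((1+|t|+|T|)^{P\deg h}\big)$. It is therefore a polynomial of the stated degree. To compute it, expand each $x_y$ to that order by Newton iteration, evaluate $h$, and multiply. Only series in three variables occur. ∎

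Apply the lemma to $T-\Phi_t$, to $\prod_i(T-x_i)$ and to $T-\det\operatorname{Hess}\Phi_t$. Call the results $\chi$, $\alpha$ and $\theta$. Their roots in $T$ are the critical values, the coordinates of the critical points, and the Hessian determinants. Let $\bar\chi,\bar\alpha$ be the squarefree parts of $\chi,\alpha$, and put
$$\beta(t)=\theta(t,0)\,\chi(t,0)\,\operatorname{disc}_T(\bar\chi)\,\operatorname{disc}_T(\bar\alpha).$$
This polynomial is nonzero, since its first two factors do not vanish at $t=0$. We call $t$ *good* if $\beta(t)\neq0$. Along a path of good parameters, critical points are nondegenerate, critical values are nonzero, and distinct critical values never collide.

Let $t'\in\mathbf K^2$ be good, and let $t\in\mathbf K^2$ be good or zero. The *arc from $t$ to $t'$* is
$$\gamma(\tau)=t+\big(\tau+\mathrm i\varepsilon\tau(1-\tau)\big)(t'-t),\qquad 0\le\tau\le1.$$
Here $\varepsilon\in\mathbf K$ is positive, and so small that $\gamma((0,1])$ is good for this and every smaller positive $\varepsilon$. Finding $\varepsilon$ is elementary, because $\beta$ has finitely many zeros on the complex line through $t$ and $t'$.

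A *standard path* is the arc from $0$ to a good point. It may be followed by one more arc, or by a real half-line of good points.

**Lemma 2.3.** *There are polynomial-time algorithms for the following tasks.*

- $\mathsf{Follow}$: *given a standard path and $y\in[q]^n$, describe the graph of each coordinate of the continuation of $x_y$, and the graph of its critical value, as semi-algebraic curves. In particular, compute their end values or limits.*
- $\mathsf{Identify}$: *given a good $t\in\mathbf K^2$ and a point $z$ whose coordinates are algebraic of polynomial degree, decide whether $z$ is critical for $\Phi_t$. If so, find the coloring that leads to $z$ along the arc from $0$ to $t$.*

*Proof.* On the first arc, $\bar\alpha(\gamma(\tau),T)$ is monic in $T$ and squarefree for $0<\tau\le1$. Its zero set in $(0,1]\times\mathbb C$ is a disjoint union of graphs, and computing them is elementary.

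Let $e$ be the degree in $\tau$ of its discriminant. Near $\tau=0$ its roots are power series, any two of which differ at order at most $e$. Let $\xi$ be the truncation of $x_{y,i}(\gamma(\tau))$ at order $e$. The graph we want is the only one on which $|T-\xi(\tau)|^2<\tau^{2e+1}$ for all small $\tau$. On a second piece of path, select the graph that starts at the end value just found. Critical values are treated in the same way with $\bar\chi$.

Each root of $\bar\alpha(t,T)$ is the end of exactly one graph, and this graph starts at an element of $[q]$. So the coordinates of $z$ determine at most one candidate $y$. We follow $x_y$ and compare its endpoint with $z$. ∎

### 2.3 Large constants: the $\mathsf{Upper\_Bound}$ algorithm

**Lemma 2.4.** *Let $g\ge0$ and $h$ be $G$-invariant polynomials of degree at most $q$. If $h$ is bounded above on $Z=\{g=0\}\subset\mathbb R^n$, then an upper bound in $\mathbf K$ can be computed in polynomial time.*

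*Proof.* Any output is correct if $Z$ is empty, so suppose it is not. Use the family $\Psi+t_1g-t_2h$. Its minimum on $\mathbb R^n$ is a root of $\chi(t_1,t_2,T)$. As $t_1\to+\infty$, this minimum tends to $m(t_2)=\min_Z(\Psi-t_2h)$. Hence $\chi_1(t_2,m(t_2))=0$, where $\chi_1$ is the leading coefficient of $\chi$ in $t_1$.

Next, $-m(t_2)/t_2=\max_Z(h-\Psi/t_2)$ tends to $\sup_Zh$ as $t_2\to+\infty$. So $\sup_Zh$ is a root of the leading coefficient in $t_2$ of $\chi_1(t_2,-t_2T)$. We return a bound on the roots of this nonzero polynomial. ∎

## 3 Real components and vanishing cycles

This section proves the result on which the main algorithm rests.

**Proposition 3.1.** *Let $t,t'\in\mathbf K^2$ be good. Suppose that $0$ is a regular value of $\Phi|_{\mathbb R^n}$ for every parameter on the segment $[t,t']$, so that the compact sets $\{\Phi\le0\}\subset\mathbb R^n$ vary by isotopy. Let $C$ be a $G$-stable union of components of $\{\Phi_t\le0\}$, and let $C'$ be the corresponding union at $t'$.*

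*There is a polynomial-time algorithm $\mathsf{Transport}$ which, given the orbits of critical points of $\Phi_t$ in $C$, returns one point from each orbit of critical points of $\Phi_{t'}$ in $C'$.*

### 3.1 The invariant homology

All homology has coefficients in $\mathbb F_2$. The leading form of $\Phi_t$ is a fixed multiple of $\sum x_i^{q+1}$. Thus every complex fiber $\Phi_t^{-1}(v)$ is transverse to the hyperplane at infinity, and the following facts of Picard–Lefschetz theory apply ([1, Chapters 1–2], [5]).

- The fibers form a locally trivial bundle over the set of $(t,v)$ such that $v$ is not a critical value. Their reduced homology groups $\tilde H_{n-1}$ form a local system with an intersection form.
- Suppose all critical points are nondegenerate, and join the critical values to a base point by non-crossing paths. Each critical point $p$ has an $n$-disc over its path, called its *thimble*, bounded by its *vanishing cycle* $\delta_p$. The $\delta_p$ form a basis of $\tilde H_{n-1}$ of the base fiber.
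- The loop around a critical value $v$, along its path, acts by
$$T_v(\xi)=\xi+\sum_{\Phi_t(p)=v}(\xi\cdot\delta_p)\,\delta_p.\tag{2}$$
Cycles with the same critical value are disjoint, and $\delta_p\cdot\delta_p=0$. Hence $T_v^2=I$.

The *special values* of $\Phi_t$ are its critical values and $0$. We put $T_0=I$. Fix a direction $\omega=\kappa+\mathrm i$ with $\kappa\in\mathbf K$. We say that $\omega$ *separates* $t$ if no line of direction $\omega$ contains two special values. In that case we use the rays $v+\omega\mathbb R_{\ge0}$ as paths.

Along a compact path of parameters, these rays all enter a fixed upper half-plane $\mathbb H$ lying above every special value. The groups $\tilde H_{n-1}$ over $\mathbb H$ and along the path are identified with a single space $M$.

The group $G$ acts on the local system, and $\sigma\delta_p=\delta_{\sigma p}$. Therefore $M^G$ has dimension $P$. A basis is given by the sums $\delta_O=\sum_{p\in O}\delta_p$ over the orbits $O$ of critical points. Each $T_v$ preserves $M^G$. We store all vectors and operators on $M^G$ in the basis belonging to $t=0$.

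**Lemma 3.2.** *At $t=0$, the numbers $\delta_O\cdot\delta_y$, for all orbits $O$ and all $y\in\mathcal Y$, can be computed in polynomial time.*

The proof is in Appendix B.

### 3.2 The class of a real component

Let $t$ be real and good. We call $\omega$ *adapted* to $t$ if it separates $t$ and no backward ray $v-\omega\mathbb R_{\ge0}$ from a non-real critical value meets $\Phi_t(\mathbb R^n)$. Such a ray meets the real axis only if $\operatorname{Im}v>0$, and then at $\operatorname{Re}v-\kappa\operatorname{Im}v$. So every large $\kappa$ works. Finding one is elementary, since the minimum of $\Phi_t$ is a critical value.

For a union $C$ of components of $\{\Phi_t\le0\}$, the boundary $\partial C$ is a cycle in the complex fiber over $0$. Let $[C]\in M$ be its transport along the ray from $0$.

**Lemma 3.3.** *If $\omega$ is adapted to $t$, then $[C]=\sum_{p\in C}\delta_p$, the sum being over the critical points in $C$.*

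*Proof.* The boundary map identifies $H_n(\mathbb C^n,\Phi_t^{-1}(\mathbb H))$ with $M$. Under it, $\delta_p$ corresponds to its thimble $\Delta_p$. The class $[C]$ corresponds to $C$ together with the tube swept out by $\partial C$ over the ray from $0$.

Let $\Delta_p^-$ be the thimble of $p$ over its backward ray. It is a properly embedded $n$-manifold disjoint from $\Phi_t^{-1}(\mathbb H)$. It meets $\Delta_p$ transversally at $p$ alone, and it meets no other $\Delta_{p'}$. So the coefficient of $\delta_p$ in a class is the intersection number of that class with $\Delta_p^-$.

The tube misses $\Delta^-_p$, since they lie over distinct parallel lines. Since $\omega$ is adapted, $C\cap\Delta_p^-$ is $\{p\}$ if $p\in C$, and is empty otherwise.

If $p\in C$, it is an interior point of $C$. The Hessian form at $p$ is real on $\mathbb R^n$. On nonzero tangent vectors of $\Delta_p^-$ it takes values in $-\omega\mathbb R_{>0}$, which are not real. So the intersection is transverse and contributes $1$. ∎

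### 3.3 The $\mathsf{Transport}$ algorithm

*Proof of Proposition 3.1.* Choose $\omega$ adapted to both $t$ and $t'$. Use the standard path made of the arcs from $0$ to $t$ and from $t$ to $t'$.

*The boundary is carried to the boundary.* Write $\Phi^\zeta$ for the member of the family at $t+\zeta(t'-t)$. For $\zeta\in[0,1]$, let $C^\zeta$ be the union corresponding to $C$. Take a complex $\zeta$ near $[0,1]$, and let $\zeta_0$ be the nearest point of $[0,1]$. For $x\in\partial C^{\zeta_0}$, consider the equation
$$\Phi^\zeta\big(x+\lambda\nabla\Phi^{\zeta_0}(x)\big)=0.$$
At $\zeta=\zeta_0$ and $\lambda=0$, the derivative in $\lambda$ is $|\nabla\Phi^{\zeta_0}(x)|^2>0$. By compactness and the implicit function theorem, there is a unique small solution $\lambda$, continuous in $(\zeta,x)$.

We obtain a continuous family of cycles in the zero fibers, over a complex neighborhood of $[0,1]$. So parallel transport along a thin enough arc takes $\partial C$ to $\partial C'$. Our arc is homotopic to all thinner ones through good parameters, so it does the same.

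*The data.* To each critical value $v$ we attach $T_v|_{M^G}$ and the vectors $\delta_O$ of the orbits with that value. On the second arc, we also attach a vector $\xi\in M^G$ to the value $0$. It is the parallel transport of $\partial C$, moved into $M$ along the ray from $0$.

*Starting.* For parameters near $0$ on the first arc, each $\delta_p$ equals its value at $t=0$. Indeed, until its ray has left a small fixed disc about the original real critical value, the vanishing cycle stays in a small ball containing no other critical point. After that, the ray lies above all special values. The initial operators are therefore given by (2) and Lemma 3.2.

*Updating.* The data are constant as long as $\omega$ separates the parameter. Order the special values by $\ell(v)=\operatorname{Re}v-\kappa\operatorname{Im}v$. On each arc, a difference $\ell(v)-\ell(v')$ is analytic and semi-algebraic, and it is nonzero at the end of the arc. So it has finitely many zeros. By Lemma 2.3 these zeros are polynomial in number. Computing them, and the order of the values between them, is elementary.

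Suppose that just two values exchange places, with $\operatorname{Im}v<\operatorname{Im}v'$. Then $v'$ crosses the ray from $v$. The new ray differs from the continuous deformation of the old one by the loop around $v'$. So we make the following changes:

- apply $T_{v'}$ to each vector attached to $v$;
- replace $T_v$ by $T_{v'}T_vT_{v'}$.

Nothing else changes. The direction of the crossing does not matter, because $T_{v'}^2=I$.

Several values may line up at the same moment. Those on one line have distinct imaginary parts. An isotopy of the plane can then stagger their horizontal motions without changing the braid. So we may pass from the old order to the new one by adjacent exchanges within each aligned group, applying the same rule each time.

*Reading the answer.* On reaching $t$, we set $\xi=\sum_{O\subset C}\delta_O$. This is $[C]$, by Lemma 3.3. On reaching $t'$, we have $\xi=[C']$, by the first step. We expand $\xi$ in the current basis $(\delta_O)$. By Lemma 3.3, the orbits with coefficient $1$ are those in $C'$, and $\mathsf{Follow}$ gives a point in each.

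Apart from elementary computations, we have made polynomially many operations on $P\times P$ matrices over $\mathbb F_2$. ∎

## 4 Algorithms for computing connected components

### 4.1 Description of $V$ by a sublevel set

Consider the family $\Phi_t=\Psi+tf_0$ of order $2d+1$, which has a single parameter. Let $t_0>0$ exceed the real roots of $\beta$. Over $[t_0,\infty)$ the critical points form disjoint branches, each real everywhere or nowhere.

Along a real branch, the critical value has derivative $f_0\ge0$. Call the branch *finite* if this value is bounded. On a finite branch, $\Psi$ is bounded and $f_0\to0$. Being semi-algebraic, the branch converges to a point of $V$.

Choose $R\in\mathbf K$ above the limits of the values of all finite branches. Then choose $t^*\ge t_0$ in $\mathbf K$ at which all other real branches have value above $R$. Put
$$F=\Phi_{t^*},\qquad X=\{F\le R\},\qquad V_R=V\cap\{\Psi\le R\}.$$

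**Proposition 4.1.** *The inclusions of $V_R$ in $X$ and in $V$ induce $G$-equivariant bijections on connected components. Every component of $X$ contains a critical point of $F$. The branch through any such point converges to a point of $V_R$ in the same component of $X$.*

*Proof.* Call $(t,r)$ admissible if $t\ge t^*$, $r\ge R$, and all real branches that are not finite have value above $r$ at $t$. Then $r$ is a regular value of $\Phi_t$ on $\mathbb R^n$. Admissibility is preserved when $t$ increases or $r$ decreases towards $R$. Under these moves the compact manifolds $X(t,r)=\{\Phi_t\le r\}$ shrink by isotopy. So the resulting inclusions are bijective on components.

As $t\to\infty$, the sets $X(t,r)$ decrease to $V_r=V\cap\{\Psi\le r\}$. A decreasing intersection of nonempty compact connected sets is nonempty and connected. Hence $V_r\subset X(t,r)$ is bijective on components for every admissible pair. This covers $V_R\subset X$.

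For any $r\ge R$, the pair $(t,r)$ is admissible for large $t$. Comparing with $X(t,R)\subset X(t,r)$ shows that $V_R\subset V_r$ is bijective on components. Every point and every path in $V$ lies in some $V_r$, so the same holds for $V_R\subset V$.

Finally, $F$ attains its minimum on each component of $X$ at a critical point. A critical point in $X$ lies on a finite branch $x(t)$. This branch stays in $X$, because $F(x(t))\le\Phi_t(x(t))<R$ for $t\ge t^*$. ∎

### 4.2 Crossing a critical level

Let $\mathcal Z$ be the set of critical points of $F$ in $X$. They are nondegenerate. Let $c_1<\dots<c_m$ be their values, and put $c_{m+1}=R$ and $U_j=\{F<c_j\}$. We will compute, by induction on $j$, the partition $\Pi_j$ of the orbits in $\mathcal Z\cap U_j$ according to the components of $U_j/G$.

By Morse theory, $U_{j+1}$ retracts onto $\{F\le c_j\}$. The closures of distinct components of $U_j$ can meet only at critical points. So the components of $U_{j+1}$ arise by joining each $p\in\mathcal Z$ of value $c_j$ to the components of $U_j$ whose closure contains $p$. To find these components, we build a second family with critical points close to $p$ in each of them. Fix $j$ with $2\le j\le m$.

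**Constants.** Let $\Lambda\ge1$ bound the Euclidean operator norms of the first three derivatives of $F$ on the cubes of radius $1$ about the points of $\mathcal Z$. To compute it, bound the coordinates by a root bound for $\alpha(t^*,T)$, differentiate the program for $F$, and run it on absolute values with subtractions replaced by additions.

Let $\mu\in(0,1]$ be a lower bound for the absolute values of the eigenvalues of the Hessians at $\mathcal Z$. A lower bound for the moduli of the roots of $\theta(t^*,T)$, divided by $\Lambda^{n-1}$, provides one.

Choose $r\in(0,1]$ such that $2r$ is less than the distance between any two distinct roots of $\alpha(t^*,T)$, and
$$n\Lambda r<\min(\mu,\ c_{j+1}-c_j).$$
Put $\rho=\mu^2r^2/4$, and choose $\eta>0$ with
$$\eta<c_j-c_{j-1},\qquad \eta\,(1+6\Lambda^2/\mu)\le\rho/4.$$
All these constants are taken in $\mathbf K$.

For $p\in\mathcal Z$ of value $c_j$, let $B_p=\{x:\|x-p\|_\infty\le r\}$. Taylor's formula gives $|\nabla F(x)|\ge\mu|x-p|/2$ on $B_p$. Together with the choice of $r$, this yields
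$$B_p\subset U_{j+1},\qquad |\nabla F|^2\ge\rho\ \text{ on }\partial B_p.\tag{3}$$

**The second family.** Put $c=c_j-\eta$ and
$$w=\eta+|\nabla F|^2+\frac{4\rho}{\eta^2}(F-c+\eta)^2,\qquad A_1=F-c,\qquad A_2=(F-c)\,w.$$
These polynomials are $G$-invariant, of degree at most $6d+6$, with coefficients in $\mathbf K(c_j)$. Let
$$\tilde\Phi_t=\tilde\Psi+t_1A_1+t_2A_2=\tilde\Psi+(t_1+t_2w)(F-c)$$
be the corresponding family of order $6d+7$, and let $\tilde\beta$ define its good parameters. Since $\tilde\Psi$ and $w$ are positive,
$$\{\tilde\Phi_t\le0\}\subset\{F<c\}\subset U_j\qquad\text{for }t_1,t_2\ge0.\tag{4}$$

**Lemma 4.2.** *One can compute $u_0\ge0$ such that $0$ is a regular value of $\tilde\Phi_t$ on $\mathbb R^n$ whenever $t_1,t_2\ge0$ and $t_1+t_2>u_0$. This takes one call to $\mathsf{Upper\_Bound}$, in $n+2$ variables and with $q=12d+17$.*

*Proof.* Suppose that there were singular real zeros with $t_1+t_2\to\infty$. By (4) they stay in a compact set. Divide by $t_1+t_2$ and pass to a convergent subsequence. We obtain a singular zero of $(1-\lambda+\lambda w)(F-c)$ for some $\lambda\in[0,1]$. This is impossible, since the first factor is positive and $c$ is a regular value of $F$ on $\mathbb R^n$.

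So $u_0$ exists. To compute it, write $t=(z_1^2,z_2^2)$, with two new variables fixed by $G$. Then apply Lemma 2.4 to $g=\tilde\Phi_t^2+|\nabla_x\tilde\Phi_t|^2$, which has degree at most $12d+16$, and to $h=z_1^2+z_2^2$. ∎

Choose a positive integer $b\le2\deg\tilde\beta+1$ such that $\tilde\beta(T,b)$ and $\tilde\beta(b,T)$ are nonzero polynomials. Let $E$ bound $|\tilde\Psi+bA_1|$ on the cubes $B_p$. Choose $u$ larger than $u_0$, than $2E/\eta^2$, and than the real roots of these two polynomials. Put
$$t=(u,b),\qquad t'=(b,u).$$
Proposition 3.1 applies to this pair. The next two lemmas describe the critical points at its two ends.

**Lemma 4.3.** *Let $x$ be a real critical point of $\tilde\Phi_t$ with negative value. Its continuation along $(u',b)$, as $u'\to+\infty$, converges to a point of $\mathcal Z$ in the same component of $U_j$ as $x$.*

*Proof.* The half-line is good, so the continuation stays real and its value stays negative. By (4) it stays in the compact subset $\{F\le c\}$ of $U_j$, and so it converges there. Along it, $\nabla F=-\nabla(\tilde\Psi+bA_2)/u'$ tends to $0$. ∎

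**Lemma 4.4.** *Let $p\in\mathcal Z$ have value $c_j$ and lie in the closure of a component $D_0$ of $U_j$. Then $\tilde\Phi_{t'}$ has a critical point with negative value in $D_0\cap B_p$.*

*Proof.* The index of $p$ is positive. By the Morse lemma, $U_j$ is connected near $p$ if the index is at least $2$. If the index is $1$, it has two pieces near $p$, entered by the two directions of the negative eigenline. In both cases there is a unit eigenvector $e$, with negative eigenvalue, such that $p+\tau e\in D_0$ for small $\tau>0$.

For $0<\tau\le r$ we have
$$F(p+\tau e)\le c_j-\mu\tau^2/2+\Lambda\tau^3/6\le c_j-\mu\tau^2/3.$$
So this whole segment lies in $D_0$. Since $6\eta/\mu<r^2$, it contains a point $a=p+\tau e$ with $F(a)=c-\eta$ and $\tau^2\le6\eta/\mu$. As $|\nabla F(a)|\le\Lambda\tau$, we get $w(a)\le\rho/4$. Hence
$$A_2(a)\ge-\eta\rho/4.$$

Let $\Omega$ be the component of $a$ in the compact set $B_p\cap\{|F-c+\eta|\le\eta/2\}$. On $\Omega$ we have $F-c\le-\eta/2$, so $\Omega\subset D_0$. Call a point of $\Omega$ a border point if it lies on $\partial B_p$ or satisfies $|F-c+\eta|=\eta/2$. At a border point, $w\ge\rho$, by (3) or by the definition of $w$. Hence $A_2\le-\eta\rho/2$ there.

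On $\Omega$ we have $|\tilde\Phi_{t'}-uA_2|\le E$, while $u\eta\rho/4\ge u\eta^2>2E$. So $\tilde\Phi_{t'}$ is larger at $a$ than at any border point. Its maximum on $\Omega$ is therefore attained at an interior point, which is critical. The value there is at most $E-u\eta^2/2<0$. ∎

### 4.3 The $\mathsf{Components\_Per\_Orbit}$ algorithm

> **Input:** $G\le\mathcal S_n$ and a $G$-system $\mathbf f$.
>
> **Output:** one point of $V$ for each component of $V/G$.
>
> 1. Compute $F$, $R$ and representatives of the orbits in $\mathcal Z$. If $\mathcal Z$ is empty, return the empty list.
> 2. Let $\Pi_2$ consist of one class for each orbit of value $c_1$.
> 3. For $j=2,\dots,m$:
>    - (a) Construct $\tilde\Phi$, $t$ and $t'$.
>    - (b) For each orbit of real critical points of $\tilde\Phi_t$ with negative value, compute the limit in Lemma 4.3. Use $\mathsf{Identify}$ to assign the orbit to the class of $\Pi_j$ containing this limit.
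>    - (c) For each class $\pi\in\Pi_j$, apply $\mathsf{Transport}$ to the orbits assigned to $\pi$.
>    - (d) Whenever a point returned for $\pi$ lies in a cube $B_p$, link $\pi$ to the orbit of $p$.
>    - (e) Add the orbits of value $c_j$ to $\Pi_j$ as new classes, and merge linked classes. Call the result $\Pi_{j+1}$.
> 4. For each class of $\Pi_{m+1}$, return the limit of the finite branch through one of its points.

Step 3(d) does not require listing $\mathcal Z$. By the choice of $r$, each coordinate of the returned point is within $r$ of at most one real root of $\alpha(t^*,T)$. This gives at most one candidate for $p$. We test it with $\mathsf{Identify}$, and Lemma 2.1 gives its orbit and hence its value.

**Proposition 4.5.** *Algorithm $\mathsf{Components\_Per\_Orbit}$ is correct.*

*Proof.* The points of value $c_1$ are the global minima of $F$. They are isolated, so $\Pi_2$ is correct.

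Assume that $\Pi_j$ is correct. Each component of $U_j$ contains a local minimum of $F$. So the classes $\pi$ correspond to the $G$-orbits of components of $U_j$. Let $D_\pi$ be the union of the components in the orbit belonging to $\pi$.

By (4), for each parameter on $[t,t']$ the set $D_\pi\cap\{\tilde\Phi\le0\}$ is a $G$-stable union of components of $\{\tilde\Phi\le0\}$. These unions correspond under the isotopy. By Lemma 4.3, Step 3(b) finds exactly the critical orbits in this union at $t$. By Proposition 3.1, Step 3(c) finds exactly those at $t'$.

If Step 3(d) links $\pi$ to $p$, then $D_\pi$ meets $B_p$. By (3), $B_p$ is a connected subset of $U_{j+1}$, so the merge is valid. Conversely, suppose that $p$ lies in the closure of $D_\pi$. Lemma 4.4 gives a critical point in $D_\pi\cap B_p$ with negative value. The representative of its orbit lies in $B_{\sigma p}$ for some $\sigma\in G$, so the link is made. Hence $\Pi_{j+1}$ is correct.

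Finally, $U_{m+1}$ is the interior of the manifold with boundary $X$, and it has the same components. Proposition 4.1 completes the proof. ∎

## 5 Cost of the $\mathsf{Components\_Per\_Orbit}$ algorithm

### 5.1 Finishing the proof of Theorem 1.1

For part 1, use the family of order $2d+1$. Follow $x_y$ for each $y\in\mathcal Y$, first along the arc to $t_0$ and then along $[t_0,\infty)$. Return the limits of the finite real branches. Proposition 4.1 gives correctness, and Lemmas 2.1–2.3 give the cost. The same data yield $R$ and $t^*$ by elementary computations.

For part 2, put $P=P_G(12d+17)$. The loop has at most $P$ iterations. Each makes $O(P^2)$ calls to $\mathsf{Follow}$, $\mathsf{Identify}$ and $\mathsf{Transport}$, for families of order at most $6d+7$. It also makes one call to $\mathsf{Upper\_Bound}$, for which the number of orbits of colorings is $(12d+17)^2P\le P^3$. All programs have length polynomial in $L$, $n$ and $d$.

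Iteration $j$ works over $\mathbf K(c_j)$, where $c_j$ is a root of $\chi(t^*,T)$. An operation or comparison in this field costs $P^{O(1)}$ operations in $\mathbf K$. Only the partition $\Pi_{j+1}$ is passed to the next iteration, so neither degrees nor field extensions accumulate. The total cost is $(LP)^{O(1)}$. ∎

**Corollary 5.1.** *Let $S\subset V$ be defined by $k$ further conditions $g_i\ge0$ or $g_i>0$. Suppose that each $g_i$ is $G$-invariant, has degree at most $d$, and is computed by the input program. Then exactly one point for each component of $S/G$ can be found with $\big(L\,(d+1)^kP_G(12d+41)\big)^{O(1)}$ operations.*

*Proof.* Introduce variables $u_i,v_i$ with $u_i+v_i=0$. Replace the $i$th condition by $g_i=(u_i-v_i)^2$, or by $g_i(u_i-v_i)^2=1$ if it is strict. This is a $(G\times\mathcal S_2^k)$-system of degree at most $d+2$, and its quotient is homeomorphic to $S/G$. The number of orbits of $q$-colorings is multiplied by $\binom{q+1}2^k$. ∎

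### 5.2 Proof of Theorem 1.2

Let $H_i=\mathcal S_i\times\mathcal S_{n-i}$, and let $s_i$ be the transposition $(i\ \ i+1)$. For a positive integer $k$, we have $\binom{n+kd}{n}\le\binom{n+d}{n}^k$. So for $q=O(d)$, both $P_{\mathcal S_n}(q)$ and $P_{H_i}(q)$ are $\binom{n+d}d^{O(1)}$. Theorem 1.1 therefore settles emptiness and the components of $V/\mathcal S_n$.

**Queries in a quotient.** Let $H$ be $\mathcal S_n$ or some $H_i$, and let $a,a'\in V\cap\mathbf K^n$. Put
$$g_a=\sum\big(p_k(x)-p_k(a)\big)^2,$$
where $p_k$ runs over the power sums of each block of $H$, of degree at most $2d$ and at most the size of the block. Since $f_0$ is a polynomial in these power sums, the zero set of $g_a$ lies in $V$.

This zero set is connected modulo $H$. This follows from the theorem of Arnold, Givental and Kostov [8]: a nonempty fiber of $(p_1,\dots,p_k)$ in the chamber $x_1\le\dots\le x_n$ is contractible.

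Now add a variable $z$ fixed by $H$, and let $V'$ be the zero set of
$$(f_0+z^2)\,g_a\,g_{a'}\,(z-1).$$
This polynomial is $H$-invariant, of degree at most $10d+1$. The space $V'/H$ is the union of $V/H$ and a closed connected set, which meets just the components of $a$ and $a'$. So $a$ and $a'$ are connected in $V/H$ exactly when $V'/H$ and $V/H$ have the same number of components. Theorem 1.1 decides this.

**From the quotient to the set.** The first assertion of the next lemma is the standard description by walls, also used in [13].

**Lemma 5.2.** *Let $S\subset\mathbb R^n$ be closed, semi-algebraic and symmetric, and let $z\in S$ have nondecreasing coordinates. The stabilizer of the component of $z$ is $W_J=\langle s_i:i\in J\rangle$ for some set $J$. Moreover, $i\in J$ if and only if $z$ and $s_iz$ are connected in $S/H_i$.*

*Proof.* Let $\mathcal W$ be the chamber, and let $S_0$ be the component of $z$ in $S\cap\mathcal W$. Let $J$ be the set of $i$ such that $S_0$ meets the wall $x_i=x_{i+1}$.

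The translates of the components of $S\cap\mathcal W$ form a finite cover of $S$ by closed connected sets. The translate $\sigma S_0$ meets $\sigma'S_1$ exactly when $S_1=S_0$ and $\sigma^{-1}\sigma'$ fixes a point of $S_0$. The stabilizer of a point of $\mathcal W$ is generated by the $s_i$ that fix it. So the component of $z$ is $W_JS_0$, and its stabilizer is $W_J$.

It follows that $z$ and $s_iz$ are connected modulo $H_i$ exactly when $s_i\in H_iW_J$. This holds if $i\in J$. Otherwise $W_J\subset H_i$, and it fails. ∎

To answer a query in $V$, permute both points so that $a$ is sorted, and write $a'=\sigma a''$ with $a''$ sorted. Compute $J$ for $a$ by $n-1$ queries in the spaces $V/H_i$. Then $a$ and $a'$ are connected in $V$ exactly when $a$ and $a''$ are connected in $V/\mathcal S_n$ and $\sigma\in W_J$.

To count the components of $V$, we count those of $X$. Run Steps 2 and 3 for $\mathcal S_n$ and for each $H_i$, with the same $F$ and $R$. This is allowed, since the good parameters and the branches do not depend on the group. In each component of $X/\mathcal S_n$, choose a sorted point $z\in\mathcal Z$. Find its set $J$ by locating $z$ and $s_iz$ in the final partition for $H_i$, using $\mathsf{Identify}$. The number of components of $V$ is the sum of the indices $n!/|W_J|$. ∎

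### 5.3 Lower bounds

The grid example of the introduction shows that the output of Theorem 1.1 can have $P_G(d)$ points. For $\mathcal S_n$ this is $\binom{n+d-1}{n}$, so the dependence on $\binom{n+d}{d}$ is optimal up to the exponent. For the emptiness problem alone, there is a conditional lower bound in the bit model.

**Proposition 5.3.** *Assume the exponential time hypothesis. Then emptiness for symmetric polynomials over $\mathbb Q$ of degree at most $3n$, given by straight-line programs, cannot be decided in time $2^{o(n)}$ times a polynomial in the bit size of the input.*

*Proof.* Take a 3-SAT formula in $n$ variables. Let $\ell_0,\dots,\ell_n$ be the Lagrange basis on $\{0,\dots,n\}$, and put $m_j=\sum_i\ell_j(x_i)$. Impose
$$\sum_i\prod_{j=0}^n(x_i-j)^2=0,\qquad m_j(m_j-1)=0\quad(1\le j\le n).$$
Then $m_j$ counts the coordinates equal to $j$, and $(m_1,\dots,m_n)$ ranges over all of $\{0,1\}^n$. Each clause is the vanishing of a product of at most three factors $m_j$ or $1-m_j$. All these equations are symmetric, have degree at most $3n$, and have programs of polynomial size. They have a real solution exactly when the formula is satisfiable. ∎

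## 6 Conclusion and topics for future research

For every permutation group $G$, the components of the zero set of a $G$-system can be found, up to symmetry, in time polynomial in the program length and in a Pólya number. For $\mathcal S_n$, this makes emptiness, counting and connectivity polynomial in the dense input size.

Our bounds count operations in $\mathbf K$. We have not analyzed bit sizes, optimized the exponents or implemented the algorithms. Three further questions remain open. For general $G$, can $P_G(12d+17)$ be replaced by $P_G(d)$? What is the right dependence on the number of inequalities in Corollary 5.1? Finally, is there an analogous bound for every finite subgroup of the orthogonal group? Such a group need not have an invariant of degree $O(d)$ that can play the role of $\Psi$.

## Appendix A. Proof of Lemma 2.1

The *weight* of a coloring is the number of its entries different from $1$. By induction on the weight, we construct representatives, generators of their stabilizers, and a procedure that carries a coloring to its representative. Weight $0$ is trivial. Orbits on points, point stabilizers and small generating sets are computed in polynomial time by the Schreier–Sims method [16].

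A *pointed coloring* of weight $k$ is a pair $(y,i)$, where $y$ has weight $k$ and $y_i\ne1$. We put it in canonical form as follows.

1. Reset $y_i$ to $1$, and carry the result to its representative $y'$ of weight $k-1$.
2. Move the marked position to the least point of its orbit under $\operatorname{Stab}(y')$.
3. Restore the color at the marked position.

This uses one recursive call. It also gives the permutation used and generators of $\operatorname{Stab}(y,i)$. There are at most $nqP$ canonical pointed colorings, and we can list them.

Two colorings of weight $k$ are equivalent exactly when they have pointings with the same canonical form. In that case we obtain a permutation carrying one to the other. So we can group the colorings underlying our list into orbits and choose a representative of each. For every entry of the list, we store a permutation leading to its representative. An arbitrary coloring of weight $k$ is then handled by one pointing, one recursive call and one table lookup.

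Finally, $\operatorname{Stab}(y)$ is generated by $\operatorname{Stab}(y,i)$ together with one permutation taking $(y,i)$ to $(y,i')$, for each $i'$ for which these pairs are equivalent. The recursion has depth at most $n$ and does not branch, so the cost is polynomial. ∎

## Appendix B. Proof of Lemma 3.2

Let $N$ be the $q\times q$ matrix with $N_{jk}=1$ if $j$ is odd and $|j-k|=1$, and $N_{jk}=0$ otherwise. We claim that the matrix $(\delta_y\cdot\delta_{y'})$ is
$$B=(I+N)^{\otimes n}+(I+N^{\mathsf T})^{\otimes n}\pmod 2.\tag{5}$$
This is a form of the formulas of Pham and Gabrielov [1, Chapter 2]. We prove it for our choice of paths.

All critical values of $\psi$ and $\Psi$ are real. So rays of any angle in $(0,\pi)$ define the same vanishing cycles. Fix two angles $0<\varphi<\varphi'<\pi$. The ray of angle $\varphi$ from a real $v$ and the ray of angle $\varphi'$ from a real $v'$ meet above the real axis exactly when $v<v'$.

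**One variable.** The preimage under $\psi$ of the open upper half-plane has $q+1$ sheets. The critical points cut $\mathbb R$ into $q+1$ intervals, and each interval borders one sheet. Call these sheets $Q_0,\dots,Q_q$, in order. The thimble $\Delta_j^\varphi$ is an arc through $j$ whose halves lie in $Q_{j-1}$ and $Q_j$. So $\delta_j=Q_{j-1}+Q_j$. The $\delta_j$ are linearly independent, so the sheets $Q_j$ are distinct.

The local minima of $\psi$ are the odd $j$. Hence, for $j\ne k$, the arcs $\Delta_j^\varphi$ and $\Delta_k^{\varphi'}$ meet exactly when $N_{jk}=1$. They then meet once, and transversally because $\psi$ is conformal there. For $j=k$ they meet only at $j$, at the angle $(\varphi'-\varphi)/2$.

**Several variables.** Parametrize each arc so that $\psi=\psi(j)+e^{\mathrm i\varphi}\tau^2$. Then $\Psi=\Psi(y)+e^{\mathrm i\varphi}\sum\tau_i^2$ on the product $\Delta_y^\varphi=\prod_i\Delta^\varphi_{y_i}$, so this product is a thimble of $\Psi$ at $y$. Thus $\Delta^\varphi_y$ and $\Delta_{y'}^{\varphi'}$ meet transversally in $\prod_i(I+N)_{y_iy'_i}$ points.

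If $\Psi(y)<\Psi(y')$, all these points lie in the fiber over the crossing of the two rays. They are the transverse intersection points of the two vanishing spheres, so their number is $\delta_y\cdot\delta_{y'}$. If $y\neq y'$ and $\Psi(y)\ge\Psi(y')$, the product is zero. Since the intersection form is symmetric and vanishes on cycles with equal critical value, (5) follows.

**Computation.** We need $B$ only on $G$-invariant functions on $[q]^n$. Since $N^2=0$, we have over $\mathbb Q$
$$(I+N)^{\otimes n}=\sum_{k=0}^n\frac{\mathcal N^k}{k!},\qquad(\mathcal Ng)(y)=\sum_{i=1}^n\sum_{l=1}^qN_{y_il}\;g(y_1,\dots,y_{i-1},l,y_{i+1},\dots,y_n).$$
The operator $\mathcal N$ preserves invariant functions. Its matrix on the indicator functions of the orbits is found with at most $nqP$ uses of Lemma 2.1. We form the sum, which is an integer matrix, and do the same for $N^{\mathsf T}$. Adding the two matrices and reducing modulo $2$ gives the result. ∎
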